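# Prediction, Dimension, and Records

Claude

*Autonomous unpublished manuscript*

## Abstract

Fortnow and Lutz proved that the feasible dimension of a set of sequences lies between the segmented self-information and the maximum entropy of its feasible predictability. We give a short, self-contained proof for every finite alphabet.

(i) For the upper bound, a gambler places bets that are an affine function of the predictor's probabilities.

(ii) For the lower bound, a predictor watches the gambler's *record*, the largest capital attained so far. After scaling, the possible increments of the logarithm of the record are nonnegative and sum to at most 1, so they can be used as prediction probabilities.

We also give a short proof that every pair of values allowed by the bounds is attained. Fortnow and Lutz stated this fact and deferred its proof.

## 1 Introduction

A regularity in a sequence can be exploited by guessing its symbols or by betting on them. The comparison between the two begins, for a single random symbol, with the comparison between error probability and entropy. Fano's inequality bounds the entropy from above in terms of the error probability. A piecewise linear bound from below was found in the 1960s by Kovalevsky [9] and by Tebbe and Dwyer [12], and later by Feder and Merhav [3]. In 1992, Feder, Merhav, and Gutman [4] compared the finite-state predictability and compressibility of individual binary sequences. (See [1] for more recent finite-state results.)

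After Lutz [11] effectivized Hausdorff dimension by means of betting strategies called *gales*, Fortnow and Lutz [5] made the comparison for polynomial-time strategies on an arbitrary set $X$ of sequences over a $k$-letter alphabet. Their theorem involves two functions on $[\frac1k,1]$. The *segmented self-information* $\overline{\mathcal I_k}$ is the piecewise linear function with vertices $(\frac1m,\log_k m)$ for $1\le m\le k$. The *maximum entropy* is

$$\mathcal H_k(\alpha)=\alpha\log_k\frac1\alpha+(1-\alpha)\log_k\frac{k-1}{1-\alpha},$$

with $\mathcal H_k(1)=0$. Both functions are continuous and decrease strictly from 1 to 0. The theorem is that feasible predictability and feasible dimension always satisfy

$$\overline{\mathcal I_k}(\mathrm{pred_p}(X))\le\dim_{\mathrm p}(X)\le\mathcal H_k(\mathrm{pred_p}(X)).$$

Hitchcock [6] characterized feasible dimension by logarithmic loss, which makes this a comparison of two loss functions. Kalnishkan, Vyugin, and Vovk [7] then described the attainable values for general loss functions in terms of generalized entropies. To obtain the explicit bounds along that route, one needs both their general theorem and the single-symbol inequalities above.

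The lower bound is the harder half. The proof in [5] extracts the conditional bets from a gale, applies an affine function to their logarithms, truncates at zero, and renormalizes. It then differentiates an auxiliary function to find the parameters for which renormalizing does no harm. Since the bets are quotients of capitals, feasibility also calls for a further step, left implicit there, when the capital is zero or very small.

In this paper we work with the gambler's record instead of the bets. For $k=2$ the argument is as follows. Rescale an $s$-gale $d$ with initial capital 1 to $D(w)=2^{(2-s)|w|}d(w)$, so that $D(w0)+D(w1)=4D(w)$. Let $M(w)$ be the largest value of $D$ on a prefix of $w$. If only one of $w0,w1$ breaks the record, it does so by a factor of at most 4. If both do, the two factors have sum at most 4, hence product at most 4. The two possible increments of $\log_4M$ therefore sum to at most 1. A predictor that gives each bit at least its increment scores at least $\log_4M(w)$ on $w$, and this is at least $(1-\frac s2)|w|$ whenever $d(w)\ge1$. That is the binary lower bound, and for larger alphabets only the constants change.

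The record never decreases, so the increments are automatically nonnegative. It never falls below 1, so its logarithm is feasible for every feasible gale. No conditional bets, renormalization, or differentiation are needed. In the upper bound, an arithmetic mean replaces the normalized geometric mean of [5], which removes the normalization there as well.

Several ingredients are borrowed. From [5] we keep the two bet sizes in the upper bound, the treatment of one segment at a time in the lower bound, and the use of the arithmetic-geometric mean inequality on a subset of the alphabet. Linear updates in place of exponential ones are familiar from the weighted majority algorithm [10]. Reading a predictor off the increments of a potential is standard in online learning. The closest instances are the $\log_4$ rule for a perfect expert in Karlin and Peres [8, Chapter 18] and the multiclass potentials of Brânzei and Peres [2]. Running maxima of martingales go back to Ville [13]. What we add is the use of the record as the potential.

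Finally, [5] asserts that every point between the two curves is attained by a set of exponential-time sequences, and leaves the proof to a companion paper. Attainment results for general loss functions appear in [7]. We include a direct proof of the assertion in [5], in which the bounds themselves supply half of the required estimates.

## 2 Preliminaries

Fix $\Sigma=\{0,\dots,k-1\}$ with $k\ge2$. From now on, logarithms have base $k$. The empty string is $\lambda$, and $u\sqsubseteq w$ means that $u$ is a prefix of $w$, possibly $w$ itself. The first $n$ symbols of a string or sequence $S$ form the string $S[0..n-1]$. The class $\mathrm E_\Sigma$ consists of those $S\in\Sigma^\infty$ whose symbol $S[n]$ can be computed in time polynomial in $n$.

A real-valued function of a string $w$ is *feasible* if it can be approximated to within $2^{-r}$ in time polynomial in $|w|+r$. A real number is feasible if it is feasible as a constant function. Feasible values have magnitude at most $2^{\mathrm{poly}(|w|)}$, so a sum, product, or maximum of polynomially many of them magnifies errors by at most $2^{\mathrm{poly}(|w|)}$ and is again feasible. Feasibility is also preserved by dividing by a nonzero feasible constant, and by taking the logarithm of a function that is everywhere at least 1.

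## 3 Prediction

The definitions in this section and the next are those of [5].

**Definition** A *predictor* $\pi$ assigns to each $w\in\Sigma^*$ a probability measure $\pi(w)$ on $\Sigma$. It is *feasible* if each of the functions $w\mapsto\pi(w)(a)$ is feasible. Its *success rates* on a nonempty string $w$, a sequence $S$, and a set $X\subseteq\Sigma^\infty$ are

$$\pi^+(w)=\frac1{|w|}\sum_{i<|w|}\pi(w[0..i-1])(w[i]),$$

$$\pi^+(S)=\limsup_{n\to\infty}\pi^+(S[0..n-1]),\qquad \pi^+(X)=\inf_{S\in X}\pi^+(S),$$

where $\pi^+(\emptyset)=1$. The *feasible predictability* $\mathrm{pred_p}(X)$ is the supremum of $\pi^+(X)$ over all feasible $\pi$.

The uniform predictor shows that $\mathrm{pred_p}(X)\ge\frac1k$.

## 4 Dimension

**Definition** For $s\ge0$, an *$s$-gale* is a function $d:\Sigma^*\to[0,\infty)$ such that, for every $w$,

$$\sum_{a\in\Sigma}d(wa)=k^sd(w).\tag{4.1}$$

It *succeeds* on $X$ if it is unbounded on the prefixes of each $S\in X$. The *feasible dimension* $\dim_{\mathrm p}(X)$ is the infimum of all $s$ for which some feasible $s$-gale succeeds on $X$.

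The gales $k^{(s-1)|w|}$ for rational $s>1$ show that $\dim_{\mathrm p}(X)\le1$. We use the standard rescaling of gales [11].

**Observation 4.1** *Let $d$ be a feasible $s$-gale that is not identically zero, and let $c\ge0$ be such that $k^c$ is feasible. Then*

$$D(w)=k^{(c-s)|w|}\,\frac{d(w)}{d(\lambda)}$$

*is a feasible $c$-gale with $D(\lambda)=1$.*

Indeed, (4.1) shows that $d(\lambda)>0$, that $D$ is a $c$-gale, and that $k^s=\sum_a d(a)/d(\lambda)$ is a feasible number.

## 5 Prediction versus Dimension

**Theorem 5.1 (Main Theorem; Fortnow and Lutz [5])** *Every set $X\subseteq\Sigma^\infty$ satisfies*

$$\overline{\mathcal I_k}(\mathrm{pred_p}(X))\le\dim_{\mathrm p}(X)\le\mathcal H_k(\mathrm{pred_p}(X)).$$

If $X$ is empty, then all three quantities are 0. Theorems 5.2 and 5.4 below treat nonempty $X$, beginning with the upper bound.

**Theorem 5.2** *If $X\neq\emptyset$ and $\alpha=\mathrm{pred_p}(X)$, then $\dim_{\mathrm p}(X)\le\mathcal H_k(\alpha)$.*

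**Proof.** Since $\mathcal H_k(\frac1k)=1$, we may assume that $\alpha>\frac1k$. Take rationals $\beta\in(\frac1k,\alpha)$ and $s>\mathcal H_k(\beta)$, and a feasible predictor $\pi$ with $\pi^+(X)>\beta$. Put $\delta=\frac{1-\beta}{k-1}$, so that $0<\delta<\beta$. Define $d(\lambda)=1$ and

$$d(wa)=k^s\,\bigl(p\beta+(1-p)\delta\bigr)\,d(w),\qquad\text{where }p=\pi(w)(a).$$

The middle factors sum over $a$ to $\beta+(k-1)\delta=1$, so $d$ is a feasible $s$-gale. By concavity, $\log(p\beta+(1-p)\delta)\ge p\log\beta+(1-p)\log\delta$. Summing along $w$ gives

$$\log d(w)\ge|w|\bigl(s+\pi^+(w)\log\beta+(1-\pi^+(w))\log\delta\bigr).$$

Each $S\in X$ has infinitely many prefixes $w$ with $\pi^+(w)\ge\beta$. For these the right side is at least $|w|(s-\mathcal H_k(\beta))$, because $\beta>\delta$. Hence $d$ succeeds on $X$, and $\dim_{\mathrm p}(X)\le s$. Now let $s\downarrow\mathcal H_k(\beta)$ and then $\beta\uparrow\alpha$. □

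For the lower bound we turn a gale into a predictor.

**Lemma 5.3 (Record Lemma)** *Let $D$ be a feasible $c$-gale with $D(\lambda)=1$, and let $t>0$ be a feasible number such that*

$$c-\frac tm\le\log m\qquad\text{for }m=1,\dots,k.\tag{5.1}$$

*Then some feasible predictor $\pi$ satisfies $t\,|w|\,\pi^+(w)\ge\log D(w)$ whenever $w\ne\lambda$ and $D(w)>0$.*

**Proof.** Let $M(w)=\max_{u\sqsubseteq w}D(u)$, and let

$$x(w,a)=\frac{\log M(wa)-\log M(w)}t\ \ge\ 0.$$

Since $M\ge1$, the function $x$ is feasible.

Fix $w$, and suppose that exactly $m$ symbols $a$ have $M(wa)>M(w)$. Each of them has $M(wa)=D(wa)$, so their ratios $M(wa)/M(w)$ sum to at most $k^cD(w)/M(w)\le k^c$. The remaining ratios equal 1. If $m\ge1$, then the arithmetic-geometric mean inequality and (5.1) give

$$\prod_{a\in\Sigma}\frac{M(wa)}{M(w)}\le\Bigl(\frac{k^c}m\Bigr)^m\le k^t.$$

If $m=0$, the product is 1. In either case $\sum_a x(w,a)\le1$.

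Set $\pi(w)(a)=x(w,a)$ for $a\ne0$, and give the remaining probability to the symbol 0. Then $\pi$ is a feasible predictor with $\pi(w)(a)\ge x(w,a)$ for all $a$. The values of $x$ telescope along $w$, so $t\,|w|\,\pi^+(w)\ge\log M(w)\ge\log D(w)$. □

**Theorem 5.4** *If $X\neq\emptyset$ and $\alpha=\mathrm{pred_p}(X)$, then $\dim_{\mathrm p}(X)\ge\overline{\mathcal I_k}(\alpha)$.*

**Proof.** Choose $1\le j<k$ with $\alpha\in[\frac1{j+1},\frac1j]$, and let $y\mapsto c-ty$ be the affine function that agrees with $\overline{\mathcal I_k}$ on this interval. Here $k^c=(j+1)^{j+1}/j^j>1$ and $t=j(j+1)\log\frac{j+1}j>0$ are feasible. The function $\overline{\mathcal I_k}$ is convex, because it interpolates the convex function $\log\frac1y$. The line therefore lies nowhere above it, and evaluating at $y=\frac1m$ gives (5.1).

Let $d$ be any feasible $s$-gale that succeeds on $X$. Rescale it to the $c$-gale $D$ of Observation 4.1, and take $\pi$ from the Record Lemma. Each $S\in X$ has infinitely many nonempty prefixes $w$ with $d(w)\ge d(\lambda)$. For these, $\log D(w)\ge(c-s)|w|$, so $t\,\pi^+(w)\ge c-s$. It follows that $t\alpha\ge c-s$, that is,

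$$s\ge c-t\alpha=\overline{\mathcal I_k}(\alpha).\qquad\square$$

This completes the proof of Theorem 5.1. The same proofs apply to computable strategies and to unrestricted ones. The record requires unbounded memory, so the Record Lemma as stated does not address the finite-state analog mentioned in [5].

We close by showing that the bounds are tight in the strong sense asserted in [5]. The numbers $\alpha$ and $\beta$ below need not be computable.

**Theorem 5.5** *If $\frac1k\le\alpha\le1$ and $\overline{\mathcal I_k}(\alpha)\le\beta\le\mathcal H_k(\alpha)$, then some $X\subseteq\mathrm E_\Sigma$ has $\mathrm{pred_p}(X)=\alpha$ and $\dim_{\mathrm p}(X)=\beta$.*

**Proof.** Choose $\gamma\in[\alpha,1]$ with $\mathcal H_k(\gamma)=\beta$. We will construct $Y,Z\subseteq\mathrm E_\Sigma$ such that

$$\mathrm{pred_p}(Y)\le\alpha,\qquad\dim_{\mathrm p}(Y)\le\overline{\mathcal I_k}(\alpha),\tag{5.2}$$

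$$\mathrm{pred_p}(Z)\ge\gamma,\qquad\dim_{\mathrm p}(Z)\ge\mathcal H_k(\gamma).\tag{5.3}$$

Since $\overline{\mathcal I_k}$ and $\mathcal H_k$ are strictly decreasing, Theorem 5.1 forces equality in all four places.

Given these sets, let $X=0Y\cup1Z$, so that the first symbol announces the set to which the rest of the sequence belongs. A predictor or gale for $X$ restricts to one for $Y$ and one for $Z$. Conversely, two predictors or two $s$-gales can be joined under a new root, and Observation 4.1 raises the exponents of two successful gales to any common larger rational. Hence

$$\mathrm{pred_p}(X)=\min\{\alpha,\gamma\}=\alpha,\qquad\dim_{\mathrm p}(X)=\max\{\overline{\mathcal I_k}(\alpha),\beta\}=\beta.$$

*The set $Y$.* Choose $1\le j<k$ with $\alpha\in[\frac1{j+1},\frac1j]$. Cut $\mathbb N$ into consecutive blocks of lengths $1,2,3,\dots$. For $\theta\in[0,1]$, let $m_\theta(n)=j+1$ on the first $\lfloor\theta q\rfloor$ positions of the block of length $q$, and let $m_\theta(n)=j$ elsewhere. The value $j+1$ occurs with density $\theta$. Thus $1/m_\theta(n)$ has limiting average $\alpha_\theta=\frac{1-\theta}j+\frac\theta{j+1}$, and $\log m_\theta(n)$ has limiting average $\overline{\mathcal I_k}(\alpha_\theta)$. Put

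$$Y_\theta=\{S\in\mathrm E_\Sigma\mid S[n]<m_\theta(n)\text{ for all }n\}.$$

Suppose first that $\theta$ is rational. For rational $s>\overline{\mathcal I_k}(\alpha_\theta)$, the $s$-gale that divides its bet equally among the permitted symbols is feasible and succeeds on $Y_\theta$. Hence $\dim_{\mathrm p}(Y_\theta)\le\overline{\mathcal I_k}(\alpha_\theta)$. Given a feasible predictor $\pi$, let $S[n]$ be the first permitted symbol $a$ that minimizes a $2^{-n}$-approximation of $\pi(S[0..n-1])(a)$. This symbol has probability at most $1/m_\theta(n)+2^{1-n}$. Then $S\in Y_\theta$ and $\pi^+(S)\le\alpha_\theta$, so $\mathrm{pred_p}(Y_\theta)\le\alpha_\theta$.

The sets $Y_\theta$ grow with $\theta$. Both bounds therefore extend to all $\theta$ by rational approximation, from above for dimension and from below for predictability. Taking $\theta$ with $\alpha_\theta=\alpha$ gives (5.2).

*The set $Z$.* Let $Z$ consist of all $S\in\mathrm E_\Sigma$ in which the symbol 0 has upper density at least $\gamma$. Always predicting 0 shows that $\mathrm{pred_p}(Z)\ge\gamma$.

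Let $d$ be a feasible $s$-gale with $s<\mathcal H_k(\gamma)$. Let $W$ be the set of strings of length $\ell$ with exactly $\lceil\gamma\ell\rceil$ zeros. Stirling's formula gives

$$|W|=\binom{\ell}{\lceil\gamma\ell\rceil}(k-1)^{\ell-\lceil\gamma\ell\rceil}=k^{\ell(\mathcal H_k(\gamma)+o(1))},$$

so we can fix $\ell\ge1$ with $|W|\ge k^{s\ell}$. By (4.1), $\sum_{u\in W}d(wu)\le k^{s\ell}d(w)$. Thus for every $w$, some $u\in W$ has $d(wu)\le d(w)$.

Build $S$ in stages. At stage $i$, append to the current prefix $w$ the first $u\in W$ that minimizes a $2^{-i}$-approximation of $d(wu)$. Then $S\in Z$, and stage $i$ raises $d$ by at most $2^{1-i}$. Within a stage, $d$ grows by a factor of at most $k^{s\ell}$. Hence $d$ is bounded on $S$ and does not succeed on $Z$. This proves (5.3). □

## References

[1] V. Becher, O. Carton, and S. Figueira. Rauzy dimension and finite-state dimension. arXiv:2406.18383, 2024.

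[2] S. Brânzei and Y. Peres. Online learning with an almost perfect expert. arXiv:1807.11169, 2018.

[3] M. Feder and N. Merhav. Relations between entropy and error probability. *IEEE Transactions on Information Theory*, 40:259–266, 1994.

[4] M. Feder, N. Merhav, and M. Gutman. Universal prediction of individual sequences. *IEEE Transactions on Information Theory*, 38:1258–1270, 1992.

[5] L. Fortnow and J. H. Lutz. Prediction and dimension. *Journal of Computer and System Sciences*, 70:570–589, 2005. Preliminary version in *COLT 2002*.

[6] J. M. Hitchcock. Fractal dimension and logarithmic loss unpredictability. *Theoretical Computer Science*, 304:431–441, 2003.

[7] Y. Kalnishkan, M. V. Vyugin, and V. Vovk. Generalised entropies and asymptotic complexities of languages. *Information and Computation*, 237:101–141, 2014. Preliminary version in *COLT 2007*.

[8] A. R. Karlin and Y. Peres. *Game Theory, Alive*. American Mathematical Society, 2017.

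[9] V. A. Kovalevsky. The problem of character recognition from the point of view of mathematical statistics. In *Character Readers and Pattern Recognition*, pages 3–30. Spartan, 1968.

[10] N. Littlestone and M. K. Warmuth. The weighted majority algorithm. *Information and Computation*, 108:212–261, 1994.

[11] J. H. Lutz. Dimension in complexity classes. *SIAM Journal on Computing*, 32:1236–1259, 2003.

[12] D. L. Tebbe and S. J. Dwyer III. Uncertainty and the probability of error. *IEEE Transactions on Information Theory*, 14:516–518, 1968.

[13] J. Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.
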